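# The Power of Randomization in Privacy Auditing Is a Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pillutla et al. audit differential privacy with many i.i.d. canaries, so that each run of a mechanism supports many tests. We ask how many runs this randomization can save, and which canary distribution saves the most. We answer both questions for the Gaussian mechanism on any compact domain of unit vectors. A tight audit at level $\delta$ takes $\delta^{-1+o(1)}e^{-\mathsf C}$ runs, where $\mathsf C$ is the Shannon capacity of the Gaussian channel whose input alphabet is the domain scaled by $\sqrt{2\log(1/\delta)}$. Canaries drawn from the capacity-achieving distribution attain this bound. No adaptive auditor improves on it, however many canaries it uses. For symmetric domains, we also determine what smaller budgets can certify.

## 1 Introduction

An audit of differential privacy (DP) runs a mechanism on chosen datasets to refute a claimed $(\varepsilon,\delta)$ guarantee. For Gaussian noise, a slightly false claim fails only on events of probability about $\delta$. An audit with one planted record, or *canary*, therefore needs about $1/\delta$ runs. In one experiment, Nasr et al. [2] report needing some 250 million observations to match a bound that assumes a Gaussian privacy curve.

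Pillutla et al. [1] reduce the cost of auditing by inserting $K$ i.i.d. canaries per run and using confidence intervals that adapt to the correlations between the tests. In their simulations of the Gaussian mechanism, the saving reaches a factor of 16. Their bound improves with the dimension, and it deteriorates for large $K$ because the canaries mask each other. This raises a question: *what is the largest possible saving, and which canary distribution achieves it?*

**Contributions.** We show that the saving is the exponential of a channel capacity.

1. **Trimmed privacy profiles.** We show that $n$ runs can certify, approximately, the privacy profile that remains after deleting noise values of total probability $1/n$ (§3). The audit is a variant of the recipe of [1] whose bias does not grow with $K$. The converse covers all adaptive auditors.

2. **A capacity formula.** Let $L=\log(1/\delta)$, let $\mathcal Z$ be the data domain, and let $\xi$ be standard Gaussian. The optimal number of runs for a tight audit is
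$$
\delta^{-1+o(1)}e^{-\mathsf C},\qquad \mathsf C=\max_{P\text{ on }\mathcal Z} I\big(c\,;\sqrt{2L}\,c+\xi\big),\quad c\sim P, \tag{1}
$$
uniformly in the dimension and the domain (Theorem 6). On symmetric domains, Rényi information gives the certifiable $\varepsilon$ for smaller budgets (Theorem 7).

3. **Separations from existing designs.** On the unit sphere of $\mathbb R^d$, the saving is $(1+2L/d)^{d/2}$ to leading order in the exponent. For $d\approx2L$, the optimal cost is about $\delta^{-0.307}$ runs. Coordinate canaries, and the finite-sample intervals of [1] of every order, both need $\delta^{-1+o(1)}$ runs (§5).

## 2 Background

Let $\mathcal Z$ be a nonempty compact set of unit vectors in $\mathbb R^d$. Datasets are finite multisets in $\mathcal Z$, and neighbors differ by adding or removing one record. A mechanism $\mathcal A$ with outputs in $\mathbb R^d$ is $(\varepsilon,\delta)$-DP if
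$$\mathbb P(\mathcal A(D)\in R)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in R)+\delta$$
for all neighbors $D,D'$ and measurable $R$. The Gaussian mechanism is $\mathcal G_\sigma(D)=q(D)+\sigma\xi$, where $q(D)=\sum_{z\in D}z$. Fix an error probability $\beta\in(0,1/3]$.

**Definition 1 (Cost of an audit).** An $n$-run audit adaptively chooses $n$ datasets, sees a fresh output of $\mathcal A$ on each, and then accepts or rejects. It is *sound* for $(\varepsilon,\delta)$ if it rejects every $(\varepsilon,\delta)$-DP mechanism with probability at most $\beta$. Let $n^\star(\varepsilon,\delta)$ be the least $n$ for which some sound audit rejects $\mathcal G_\sigma$ with probability at least $1-\beta$.

An audit may be randomized and tuned to $q$ and $\sigma$. Its soundness must hold for all mechanisms.

**The Lifted DP recipe.** A trial in [1] runs $\mathcal A$ once with $K$ i.i.d. canaries and once with $K-1$ of them. It tests the first output for each inserted canary and the second for fresh canaries. The results form two exchangeable Bernoulli (XBern) vectors. DP implies that their means satisfy
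$$p_1\le e^\varepsilon p_0+\delta, \tag{2}$$
and confidence intervals for $p_0,p_1$ turn this inequality into an audit.

**Notation.** We write $\gamma$ for the law of $\xi\sim\mathcal N(0,I_d)$ and $\varphi$ for its density. The scalar normal density and tail are $\varphi_1$ and $\bar\Phi$. The symbol $\mathbb E_c$ averages over $c\sim P$, where $P$ is the canary distribution. Logarithms are natural.

**Related Work.** The closest work is [1]. Steinke et al. [3] audit in one run by guessing many membership bits. Keinan et al. [4] characterize the limits of such guessing for pure DP. They identify interference between canaries as a main obstacle and propose an adaptive variant to reduce it. Xiang et al. [5] model auditing as the transmission of membership bits, and use a binary channel to bound the guessing error under DP. Our channel instead has the data domain as its alphabet, and its capacity determines the cost of the best audit.

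The audits in [2, 5, 6, 7] test an entire trade-off curve, and those in [8, 9] fit Gaussian scores. Reading off $\varepsilon$ at a small $\delta$ from a Gaussian curve is a parametric step, which can give invalid bounds [10]. Definition 1 excludes that step. Sample complexity bounds for a fixed pair of datasets appear in [11, 12]. We know of no earlier characterization of $n^\star$ for auditors that choose arbitrarily many canaries.

Several of our ingredients are borrowed. Subtracting known records is the informed-adversary method of [13]. We test by betting [14], as was done for DP in [15]. Our lower bound uses a convex-set version of Huber's density [16]. Concentration of a channel's log output density is used in [17], and the tilting in Appendix E follows the theory of error exponents [18].

## 3 A Framework for Auditing Rare Violations

### 3.1 From the Privacy Profile to the Trimmed Profile

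At noise scale $s$, the likelihood ratio for adding a record $c$, in standardized coordinates, is
$$\ell_c(x)=\exp\big(\langle x,c\rangle/s-1/(2s^2)\big).$$
Put $w_c=(\ell_c-e^\varepsilon)_+$ and $v_P=\mathbb E_c w_c$. The least $\delta$ for which $\mathcal G_s$ is $(\varepsilon,\delta)$-DP is $\Delta_0(\varepsilon,s)=\mathbb E\,w_c(\xi)$, the privacy profile [19].

Generic XBern intervals need order $1/\Delta_0$ trials, whatever the value of $K$.

**Proposition 2.** *Suppose a test sees only the XBern vectors from $m$ trials, and has level $\beta$ for every law of such vectors satisfying (2). Then it rejects $\mathcal G_\sigma$ with probability at most $\beta(1-\Delta_0(\varepsilon,\sigma))^{-m}$.*

The obstacle is that such a test must allow for a rare run in which every null canary is flagged. We will design tests that exclude this possibility for every mechanism. Their performance is governed by the following quantity.

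**Definition 3 (Trimmed profile).** For $\eta\in[0,1]$, let
$$
\Delta_\eta(\varepsilon,s;P)=\inf_{A:\,\gamma(A)\le\eta}\mathbb E\big[v_P(\xi)\,\mathbb I(\xi\notin A)\big],
\qquad
\Delta_\eta(\varepsilon,s)=\sup_P\Delta_\eta(\varepsilon,s;P).
$$

The same set $A$ is deleted for all canaries. A good $P$ spreads its violations so widely that no small set contains them.

### 3.2 From Single-Canary Tests to Informed, Capped Tests

We change the tests of [1] in three ways.

- **Subtraction.** Each test subtracts the other canaries from the output. This preserves exchangeability and removes the bias due to $K$.
- **Capping.** If an output would flag too many canaries from $P$, we scale down all rejection probabilities. The null statistic is then deterministically small.
- **Smoothing.** Each test adds unit Gaussian noise of its own. This controls the variance of the other statistic.

Fix $P$ and $\zeta,\eta\in(0,1]$. Set $s=\sqrt{\sigma^2+1}$, $B=2\delta/\eta$ and $\kappa=1-e^{-\zeta}$. With $B/0=\infty$, define
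$$
\begin{aligned}
g(x)&=\mathbb E_c\big[(\ell_c(x)-e^\varepsilon)\,\mathbb I(\ell_c(x)>e^{\varepsilon+\zeta})\big],\\
f(x,c)&=\mathbb I(\ell_c(x)>e^{\varepsilon+\zeta})\,\min\{1,B/g(x)\},\\
F(y,c)&=\mathbb E_{\xi'\sim\gamma}\,f\big((y+\xi')/s,\,c\big).
\end{aligned}
$$

> **Algorithm 1: Auditing with informed, capped tests**
>
> For $i=1,\dots,m$:
> 1. Draw $c_1,\dots,c_K$ i.i.d. from $P$. Set $D_0=\{c_1,\dots,c_{K-1}\}$ and $D_1=\{c_1,\dots,c_K\}$.
> 2. Run $\theta_0\leftarrow\mathcal A(D_0)$ and $\theta_1\leftarrow\mathcal A(D_1)$.
> 3. Set $X_i=\frac1K\sum_kF(\theta_1-q(D_1)+c_k,\,c_k)$ and $Y_i=\mathbb E_cF(\theta_0-q(D_0),\,c)$.
> 4. Set $Z_i=X_i-e^\varepsilon Y_i-\delta$.
>
> Reject if $\prod_i(1+\lambda Z_i)\ge1/\beta$, where $\lambda=\kappa^2/(48B)$.

**Theorem 4.** *Algorithm 1 is sound for $(\varepsilon,\delta)$. It rejects $\mathcal G_\sigma$ with probability at least $1-\beta$ whenever*
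$$
\Delta_\eta\big(\varepsilon+\zeta,\sqrt{\sigma^2+1};P\big)\ge2\delta,\qquad K\ge\frac\eta\delta,\qquad m\ge\frac{1000\log(1/\beta)}{\zeta^2\eta}.
$$

Proposition 2 and Theorem 4 are proved in Appendix B.

### 3.3 From Trimmed Profiles to Indistinguishable Private Mechanisms

Conversely, violations confined to a rare set of noise values can be repaired without any auditor noticing.

**Theorem 5.** *Let $\sigma\ge1$ and let $n$ be a positive integer. If*
$$\Delta_{1/(32n)}\big(\varepsilon-\tfrac1{2\sigma^2},\,\sigma\big)\le\delta/17,$$
*then every sound $n$-run audit rejects $\mathcal G_\sigma$ with probability at most $e^{1/8}\beta$. In particular, $n^\star(\varepsilon,\delta)>n$.*

The proof, in Appendix C, keeps the Gaussian shape on a convex set where $v_P$ is small and attaches exponential tails outside it. Gaussian isoperimetry bounds the added mass independently of the dimension.

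Theorems 4 and 5 match up to a constant factor in $\delta$, a factor $O(\zeta^{-2}\log(1/\beta))$ in the number of runs, and the displayed shifts in $\varepsilon$ and $\sigma$.

## 4 The Cost of Auditing the Gaussian Mechanism

**Setup.** Fix $\varepsilon^\star>0$ and calibrate $\sigma$ so that $\Delta_0(\varepsilon^\star,\sigma)=\delta$. Thus $\varepsilon^\star$ is the true privacy parameter at level $\delta$. Let $\mathsf C$ be the capacity in (1).

**Theorem 6.** *There is a constant $M=M(\varepsilon^\star,\beta)$ such that, for all $d$, $\mathcal Z$, $\delta$ and $\rho\in[M/L,1/2]$,*
$$
\Big|\log n^\star\big((1-\rho)\varepsilon^\star,\delta\big)-(L-\mathsf C)\Big|\le M\sqrt\rho\,L .
$$
*Moreover, for every $K\ge1$, Algorithm 1 with $K$ canaries from a capacity-achieving $P$ refutes the claim $((1-\rho)\varepsilon^\star,\delta)$, with probability at least $1-\beta$, in at most*
$$\frac{e^{M\sqrt\rho\,L}}{\delta\,\min\{K,e^{\mathsf C}\}}\quad\text{runs.}$$

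We call an audit *tight* if $\rho\to0$ within this range, which gives (1). At $\rho=M/L$, the error in the exponent is $O(\sqrt L)$. To this accuracy, $K$ canaries divide the cost by $K$ until $K$ reaches $e^{\mathsf C}$. No further gain is possible.

**Why capacity appears.** Informally, noise that exposes a canary $c$ looks like $\sqrt{2L}\,c+\xi$, which is the channel's output on input $c$. Such noise exposes a fraction of about $e^{-\mathsf C}$ of all canaries at once. Each canary is exposed with probability about $\delta$, so the informative runs have probability about $\delta e^{\mathsf C}$. The proof is in Appendix D.

**Smaller budgets.** Call $\mathcal Z$ *homogeneous* if a compact group of orthogonal maps acts transitively on it. Examples are the sphere, the normalized hypercube, and the normalized indicators of $k$-element sets. Let $P$ be the invariant distribution. Sibson's Rényi information [20] at amplitude $r$ is
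$$
I_\alpha(r)=\frac{\alpha}{\alpha-1}\Big(\log\mathbb E_\xi\big[(\mathbb E_c\,e^{\alpha r\langle\xi,c\rangle})^{1/\alpha}\big]-\frac{r^2}2\Big).
$$
Define
$$
T(a,b)=\inf_{r>0,\ \alpha>1}\left\{\frac r2+\frac1r\Big(\frac b\alpha+\frac{\alpha-1}{\alpha}\big(a+I_\alpha(r)\big)\Big)\right\}.
$$
Let $\varepsilon_n=\sup\{\varepsilon\ge0:n^\star(\varepsilon,\delta)\le n\}$, with $\sup\emptyset=0$.

**Theorem 7.** *For homogeneous $\mathcal Z$, sufficiently small $\delta$, and $\log n\ge10\sqrt L$,*
$$\frac{\varepsilon_n}{\varepsilon^\star}=\frac{T(\log n,L)}{\sqrt{2L}}+O(L^{-1/4}).$$
*The implied constant and the threshold on $\delta$ depend only on $\varepsilon^\star$ and $\beta$.*

This gives the certifiable fraction of $\varepsilon^\star$ for every polynomial budget in $1/\delta$. The proof is in Appendix E.

## 5 Comparing Existing Canary Designs

Suppose an audit uses only records from a fixed compact pool $\mathcal Z'\subseteq\mathcal Z$. A DP mechanism on $\mathcal Z'$ extends to $\mathcal Z$ by discarding all other records. The audit is therefore sound on $\mathcal Z'$, and Theorem 6 applies with the capacity of the pool.

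**Proposition 8.** *Every domain has $\mathsf C\le L$, and a domain of $p$ vectors has $\mathsf C\le\log p$. For $p$ orthonormal vectors,*
$$\mathsf C\ge\min\{L,\log p\}-\sqrt{2L}-\log2 .$$
*For the unit sphere of $\mathbb R^d$,*
$$0\le \frac d2\log\Big(1+\frac{2L}d\Big)-\mathsf C\le\frac12\log(1+2L).$$

**Coordinate canaries.** Dirac canaries [2, 3, 9] come from the pool $\{\pm e_1,\dots,\pm e_d\}$. Whatever their multiplicities and however the outputs are analyzed, a tight audit with them needs at least $\delta^{-1+o(1)}/d$ runs.

**Uniform canaries.** Canaries drawn uniformly from the sphere [1, 8] achieve its capacity, by concavity of mutual information and rotation invariance. With Algorithm 1, they attain the optimal cost
$$n^\star=\delta^{-1+o(1)}\Big(1+\frac{2\log(1/\delta)}d\Big)^{-d/2}.$$
At $d=\lceil2L\rceil$, this is $\delta^{-(1-\log2)+o(1)}$. The cost falls to $\delta^{-o(1)}$ as soon as $d/L\to\infty$, whereas coordinate canaries require $d\ge\delta^{-1+o(1)}$. With generic XBern intervals, every design needs $\delta^{-1+o(1)}$ runs in every dimension, by Proposition 2 and (6) below.

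## 6 Conclusion

For Gaussian sums, designing canaries for a tight audit amounts to finding a capacity-achieving input, and the capacity limits what any auditor can save.

Our results count runs only. The audit still processes roughly $1/\delta$ canaries in total, and its constants are not tuned for practice. Its power relies on computing the noiseless sum, so the analysis does not cover hidden subsampling. We also leave open whether the dependence on $K$ is optimal when $K<e^{\mathsf C}$.

# Appendix

## A Standard Facts

- **(F1) Isoperimetry** (Borell, Sudakov–Tsirelson; see [21]). If $S$ is closed and $\gamma(S^c)=\bar\Phi(b)$, then $\mathbb P(\operatorname{dist}(\xi,S)>r)\le\bar\Phi(b+r)$ for all $r\ge0$.
- **(F2) Concentration** [21]. If $h$ is $k$-Lipschitz, then $\mathbb E e^{h(\xi)-\mathbb Eh(\xi)}\le e^{k^2/2}$ and $\mathbb P(|h(\xi)-\mathbb Eh(\xi)|>kr)\le2e^{-r^2/2}$.
- **(F3) Variance bound** [22]. Under a density proportional to $\varphi e^{-V}$ with $V$ convex, every $k$-Lipschitz function has variance at most $k^2$.
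- **(F4) Minimax** [23]. Suppose $J(P,\nu)$ is concave and continuous in $P$ on a compact convex set, and convex in $\nu$ on a convex set. Then $\inf_\nu\max_PJ=\max_P\inf_\nu J$.
- **(F5) Capacity conditions** [18, 24]. Suppose $P$ attains the finite capacity $\mathsf C$ of a channel $(Q_c)$ and has output law $Q$. Then $\mathrm{KL}(Q_c\|Q)\le\mathsf C$ for all $c$, with equality $P$-almost surely.
- **(F6) Concavity** [25]. For a bounded random vector $c$ independent of $\xi$, the map $a\mapsto I(c;\sqrt a\,c+\xi)$ is concave.

## B Analysis of the Tests

**Proof of Proposition 2.** Under $\mathcal G_\sigma$, we have $p_1-e^\varepsilon p_0\le\Delta_0$. Independently in each trial, with probability $\Delta_0$, replace the first vector by all zeros and the second by all ones. The new vectors are exchangeable, and their means satisfy
$$p_1-e^\varepsilon p_0\le(1-\Delta_0)\Delta_0-e^\varepsilon\Delta_0\le0.$$
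The test therefore rejects them with probability at most $\beta$. No replacement occurs with probability $(1-\Delta_0)^m$, independently of the original vectors, and the claim follows. ∎

**Proof of Theorem 4.** Put $\bar g=\min\{g,B\}$ and $h(x)=\mathbb E_c[f(x,c)\ell_c(x)]$. Wherever $f>0$, we have $\ell_c\ge e^\varepsilon$ and $\ell_c-e^\varepsilon\ge\kappa\ell_c$. Hence, for every $x$,
$$
h(x)-e^\varepsilon\mathbb E_cf(x,c)=\bar g(x),\qquad e^\varepsilon\mathbb E_cf(x,c)\le h(x)\le\bar g(x)/\kappa. \tag{3}
$$
We drop the trial index.

*Soundness.* By (3), $e^\varepsilon Y\le B/\kappa$ for every output. Since $\delta\le B/2$, it follows that $\lambda Z\ge-1/2$.

Exchangeability gives $\mathbb EX=\mathbb EF(\theta_1-q(D_0),c_K)$. Since $c_K$ is independent of $(D_0,\theta_0)$, we also have $\mathbb EY=\mathbb EF(\theta_0-q(D_0),c_K)$. Given the canaries, both expressions apply the same $[0,1]$-valued function to outputs on neighboring datasets. Integrating the DP inequality over its level sets gives $\mathbb EZ\le0$.

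The trials are independent, so the product is nonnegative with mean at most one. Markov's inequality proves soundness.

*Size of the signal.* Let $G=\mathbb E\bar g(\xi)$. If $\gamma(g>B)>\eta$, then $G\ge\eta B=2\delta$. Otherwise, $\{g>B\}$ is admissible in Definition 3. Since $g$ dominates $v_P$ at parameter $\varepsilon+\zeta$, we again get $G\ge2\delta$. By (3),
$$\mathbb Eh(\xi)\le G/\kappa,\qquad \mathbb Eh(\xi)^2\le V:=BG/\kappa^2 .$$

*Moments under $\mathcal G_\sigma$.* Now $\theta_1-q(D_1)=\sigma\xi$ is independent of the canaries. The vectors $\xi_1=(\sigma\xi+\xi')/s$ and $\xi_2=(\sigma\xi'-\xi)/s$ are independent standard Gaussians, and $\xi'=(\xi_1+\sigma\xi_2)/s$. Shifting $\xi'$ by $c$ gives
$$
F(\sigma\xi+c,c)=\mathbb E_{\xi'}\big[f(\xi_1,c)\,e^{\langle\xi',c\rangle-1/2}\big]
=\mathbb E_{\xi'}\big[f(\xi_1,c)\,\ell_c(\xi_1)\,W_c\big],
$$
where $W_c=\exp(\sigma\langle\xi_2,c\rangle/s-\sigma^2/(2s^2))$. These factors are independent of $\xi_1$, with $\mathbb EW_c=1$ and $\mathbb EW_cW_{c'}\le e$.

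Thus $\bar X=\mathbb E[X\mid\xi]$ has mean $\mathbb Eh$, and Jensen's inequality gives
$$\mathbb E\bar X^2\le\mathbb E\big(\mathbb E_c[f(\xi_1,c)\ell_c(\xi_1)W_c]\big)^2\le e\,\mathbb Eh^2\le eV.$$
Given $\xi$, the statistic $X$ averages $K$ i.i.d. variables in $[0,1]$. Since $1/K\le B/2$,
$$\mathbb EX^2\le\mathbb E\bar X^2+\mathbb E\bar X/K\le(e+\tfrac12)V.$$

The statistic $Y$ has the law of $\mathbb E[\mathbb E_cf(\xi_1,c)\mid\xi]$. So (3) gives $\mathbb E(e^\varepsilon Y)^2\le V$ and $\mathbb EZ=G-\delta\ge G/2$. Also $\delta^2\le V/4$. Therefore
$$\mathbb EZ^2\le\mathbb EX^2+\mathbb E(e^\varepsilon Y+\delta)^2\le(e+\tfrac12+\tfrac94)V\le6V.$$

*Power.* For $u\ge-1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. Using $G\ge\eta B$ and $\kappa\ge(1-1/e)\zeta$,
$$
\mathbb E\frac1{1+\lambda Z}\le1-\frac{\lambda G}2+12\lambda^2V=1-\frac{\lambda G}4\le1-\frac{\zeta^2\eta}{500}.
$$
By Markov's inequality for the reciprocal of the product, the audit accepts with probability at most $\beta^{-1}e^{-m\zeta^2\eta/500}\le\beta$. ∎

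## C The Lower Bound for All Auditors

**Lemma 9.** *Let $S$ be closed and convex, with $a=\gamma(S^c)\le1/8$, and let $\Pi$ be the projection onto $S$. Put $\tilde\nu(x)=\varphi(x)e^{\operatorname{dist}(x,S)^2/2}$. Then*
$$
\int_{S^c}\tilde\nu\le2a,\qquad 1\le\int\tilde\nu\le1+a,\qquad \tilde\nu(x-u)\le e^{\langle\Pi x,u\rangle}\tilde\nu(x)\quad\text{for all }x,u .
$$

*Proof.* If $a=0$, the first claim is trivial. Otherwise $a=\bar\Phi(b)$ with $b\ge1$. By (F1), $\operatorname{dist}(\xi,S)$ is stochastically dominated by $(N-b)_+$, where $N$ is standard normal. Thus
$$\int_{S^c}\tilde\nu\le\int_0^\infty e^{r^2/2}\varphi_1(b+r)\,dr=\frac{\varphi_1(b)}b\le2a,$$
using $\bar\Phi(b)\ge b\varphi_1(b)/(1+b^2)$. The second claim follows because $\tilde\nu\ge\varphi$, with equality on $S$.

Up to an additive constant, $-\log\tilde\nu(x)=\max_{y\in S}\{\langle x,y\rangle-\|y\|^2/2\}$, and the maximum is attained at $\Pi x$. Using $y=\Pi x$ in the maximum for $x-u$ gives the third claim. ∎

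**Proof of Theorem 5.** Let $\eta=1/(32n)$. Evaluate $w_c$, $v_P$ and $\Delta=\Delta_\eta$ at $(\varepsilon-1/(2\sigma^2),\sigma)$. Let $\mathcal N$ be the convex set of even probability densities $\nu\ge\varphi/(1+4\eta)$, and define
$$J_c(\nu)=\int\big(\nu(x-c/\sigma)-e^\varepsilon\nu(x)\big)_+dx .$$

*A noise density for each $P$.* Choose $B\ge0$ with $\gamma(v_P>B)\le2\eta\le\gamma(v_P\ge B)$. For any $A$ with $\gamma(A)\le\eta$,
$$\eta B\le\int_{A^c}v_P\,d\gamma,\qquad \int\min\{v_P,B\}\,d\gamma\le\int_{A^c}v_P\,d\gamma+\eta B .$$
Hence $\eta B\le\Delta$ and $\int\min\{v_P,B\}\,d\gamma\le2\Delta$.

The function $v_P$ is finite and convex. So $S=\{x:v_P(x)\le B,\ v_P(-x)\le B\}$ is closed, convex and symmetric, with $\gamma(S^c)\le4\eta\le1/8$. Normalizing the function in Lemma 9 gives a density $\nu\in\mathcal N$ with $\nu\le\tilde\nu$. The last claim of the lemma yields
$$J_c(\nu)\le e^{1/(2\sigma^2)}\int w_c(\Pi x)\,\nu(x)\,dx .$$
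Average over $c$, and split the integral between $S$ and $S^c$. Since $v_P(\Pi x)\le B$ everywhere,
$$\mathbb E_cJ_c(\nu)\le\sqrt e\,(2\Delta+8\eta B)\le10\sqrt e\,\Delta\le0.98\,\delta .$$

*One density for all records.* The quantity $J_c(\nu)$ is convex in $\nu$. It is continuous in $c$, because translation is continuous in $L^1$. The distributions on $\mathcal Z$ form a weakly compact set, so (F4) provides $\nu\in\mathcal N$ with $J_c(\nu)\le\delta$ for every $c\in\mathcal Z$.

Since $\nu$ is even, the substitution $x\mapsto c/\sigma-x$ gives the same bound with the two neighbors exchanged. The mechanism $q(D)+\sigma W$, with $W\sim\nu$, is therefore $(\varepsilon,\delta)$-DP.

*Indistinguishability.* The density $\nu$ is a mixture that gives weight $(1+4\eta)^{-1}$ to $\varphi$. All $n$ runs use this component with probability $(1+4\eta)^{-n}\ge e^{-1/8}$. Conditionally on that event, any adaptive audit is interacting with $\mathcal G_\sigma$. Soundness now gives the stated bound, and $e^{1/8}\beta<1-\beta$. ∎

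## D The Capacity Formula

**Proof of Theorem 6.** Put $\tau=\sqrt{2L}$, $H=L-\mathsf C$ and $\varepsilon=(1-\rho)\varepsilon^\star$. Implied constants depend only on $\varepsilon^\star$ and $\beta$. Taking $M$ large makes $\rho L$, $L$ and $\sigma$ as large as needed.

*Step 1: scalar estimates.* Let $\varepsilon'\in[\varepsilon^\star/4,\varepsilon^\star]$, let $s\in\{\sigma,\sqrt{\sigma^2+1}\}$, and put $t=\varepsilon's+1/(2s)$. At these parameters,
$$w_c(x)=e^{\varepsilon'}\big(e^{(\langle x,c\rangle-t)/s}-1\big)_+. \tag{4}$$
Since $t\asymp s\asymp\sigma$ and $r/s\le e^{r/s}-1\le(r/s)e^{r/s}$,
$$
\Delta_0(\varepsilon',s)=e^{\varepsilon'}\varphi_1(t)\int_0^\infty(e^{r/s}-1)e^{-tr-r^2/2}\,dr\asymp\sigma^{-3}e^{-(\varepsilon'\sigma)^2/2}.
$$
Applying this to $\Delta_0(\varepsilon^\star,\sigma)=\delta$ gives
$$\varepsilon^\star\sigma=\tau+O(1). \tag{5}$$
Now let $\varepsilon'=(1-\rho')\varepsilon^\star$ with $\rho'\in[\rho/2,3\rho/2]$. Then $\log(\Delta_0/\delta)=\rho'(2-\rho')(\varepsilon^\star\sigma)^2/2+O(1)$. Consequently,
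$$4\delta\le\Delta_0\le e^{O(\rho L)}\delta,\qquad|t-\tau|=O(\sqrt{\rho L}). \tag{6}$$

Let $\pi_c$ be the law with density $w_c/\Delta_0$ relative to $\gamma$. It is the law of $(t+R)c+\xi^\perp$, where $\xi^\perp=\xi-\langle\xi,c\rangle c$. Here $R>0$ is independent of $\xi$ and has density proportional to $(e^{r/s}-1)e^{-tr-r^2/2}$. The ratio of this function to $re^{-r^2/2}$ is $\int_0^{1/s}e^{-(t-u)r}du$, which decreases in $r$ because $t\ge1/s$. Hence $\mathbb P(R>r)\le e^{-r^2/2}$.

*Step 2: locating the violations.* For an input law $P$, the output $\tau c+\xi$ has density
$$\Lambda(x)=\mathbb E_c\,e^{\tau\langle x,c\rangle-L}$$
relative to $\gamma$. The mutual information is
$$I(c;\tau c+\xi)=L-\int\Lambda\log\Lambda\,d\gamma\le L. \tag{7}$$
By dominated convergence, it is weakly continuous in $P$. Fix a maximizer $P$.

For fixed $c$, put $m_c=\mathbb E\log\Lambda(\tau c+\xi)$. The divergence of $\mathcal N(\tau c,I)$ from the output law is $L-m_c$. By (F5), $m_c\ge H$ for every $c\in\mathcal Z$, with equality $P$-almost surely.

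The function $\log\Lambda$ is $\tau$-Lipschitz. The point $(t+R)c+\xi^\perp$ lies within $|t-\tau|+R+|\langle\xi,c\rangle|$ of $\tau c+\xi$. So (F2) and a union bound give
$$
\pi_c\big(|\log\Lambda-m_c|>\omega_r\big)\le5e^{-r^2/2},\qquad\omega_r:=\tau(|t-\tau|+3r). \tag{8}
$$

*Step 3: lower bound.* Take $\varepsilon'=\varepsilon-1/(2\sigma^2)$ and $s=\sigma$, to which (6) applies for large $M$. Choose $r=O(\sqrt{\rho L})$ with $5e^{-r^2/2}\Delta_0\le\delta/17$. Then $\omega_r=O(\sqrt\rho\,L)$.

Let $A=\{\log\Lambda\ge H-\omega_r\}$. Markov's inequality gives $\gamma(A)\le e^{\omega_r-H}$. For every $c\in\mathcal Z$, (8) gives
$$\int_{A^c}w_c\,d\gamma=\Delta_0\,\pi_c(A^c)\le\delta/17.$$
Theorem 5 thus excludes every positive integer $n\le e^{H-\omega_r}/32$. Zero runs never suffice, so $n^\star\ge e^{H-\omega_r}/32$.

*Step 4: upper bound.* Take $\zeta=\min\{1,\rho\varepsilon^\star/2\}$, $\varepsilon'=\varepsilon+\zeta$ and $s=\sqrt{\sigma^2+1}$. Let $\omega=\omega_3=O(\sqrt\rho\,L)$ and $S=\{\log\Lambda\le H+\omega\}$. Since $m_c=H$ almost surely, (8) and (6) give
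$$\int_Sv_P\,d\gamma\ge\tfrac34\Delta_0\ge3\delta .$$
By (4) and $1/s\le\tau$, we have $w_c(x)\le e^{\varepsilon^\star+\tau(\langle x,c\rangle-t)}$. Therefore, on $S$,
$$v_P\le e^{\varepsilon^\star+L-\tau t}\Lambda\le\delta\,e^{\varepsilon^\star+H+2\omega}.$$

Set $\eta=\min\{e^{-\varepsilon^\star-H-2\omega},K\delta\}$. Deleting a set of measure at most $\eta$ lowers the integral over $S$ by at most $\delta$, so $\Delta_\eta(\varepsilon',s;P)\ge2\delta$. Theorem 4 now gives an audit with $K$ canaries and $O(\zeta^{-2}/\eta)$ runs. Finally, $\zeta^{-2}=O(L^2)\le e^{O(\sqrt\rho L)}$. This proves the second claim, and taking $K\ge e^{\mathsf C}$ completes the first. ∎

**Proof of Proposition 8.** The bound $\mathsf C\le L$ is (7). The bound $\mathsf C\le\log p$ holds because mutual information is at most the input entropy.

For orthonormal vectors, take $P$ uniform and condition on the noise coordinate $N$ along the input. Jensen's inequality over the other coordinates gives
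$$m_c\le\mathbb E\log\big(1+e^{L+\tau N}/p\big)\le\log2+(L-\log p)_++\tau.$$
The mutual information is $L-m_c$, which gives the claim.

For the sphere, the upper bound is Shannon's formula under a power constraint [18]. For the lower bound, write an $\mathcal N(0,(2L/d)I)$ vector as $Rc$, with $c$ uniform and independent of $R$. Put $Y=Rc+\xi$. Then
$$\tfrac d2\log(1+2L/d)=I(R;Y)+I(c;Y\mid R).$$
Since $\mathbb ER^2=2L$, the first term is at most $I(R;Y,c)=I(R;R+N)\le\frac12\log(1+2L)$. The second is at most $\mathsf C$ by (F6). ∎

## E Smaller Budgets

**Proof of Theorem 7.** Keep $\tau=\sqrt{2L}$. For $u>0$ and $v\ge0$, put
$$
r=\frac1{u+v},\qquad U(x)=u\log\mathbb E_c\,e^{\langle x,c\rangle/u},\qquad\Psi(u,v)=\frac1r\log\mathbb E\,e^{rU(\xi)}.
$$
The function $U$ is convex, 1-Lipschitz and invariant under the group. Substituting $\alpha=(u+v)/u$, and using continuity at $v=0$, gives
$$T(a,b)=\inf_{u>0,\,v\ge0}\{ub+va+\Psi(u,v)\}. \tag{9}$$

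*Step 1: properties of $T$.* The power mean inequality gives $e^{rU(x)}\ge\mathbb E_ce^{r\langle x,c\rangle}$. Hence $\Psi\ge r/2$, with equality when $v=0$, and so $0\le T(a,b)\le\sqrt{2b}$. For $a,h\ge0$ and $b'\ge b>0$, we claim that
$$T(a,b')\le\frac{b'}b\,T(a,b),\qquad T(a+h,b)\le T(a,b)+\sqrt{2h}. \tag{10}$$
The first bound holds because all terms in (9) are nonnegative. For the second, Jensen's inequality and (F2) give $\mathbb EU\le\Psi\le\mathbb EU+r/2$. Choosing $v=1/\sqrt{2h}$ proves it at $a=0$, and concavity of $T$ in $a$ extends it to all $a$.

Define
$$i(x)=r\big(U(x)-\Psi\big),\qquad j(x,c)=i(x)+\frac{\langle x,c\rangle-U(x)}u .$$
Both $e^i$ and $e^j$ have mean one under $\gamma\otimes P$, and
$$\langle x,c\rangle=u\,j(x,c)+v\,i(x)+\Psi. \tag{11}$$

*Step 2: upper bound on $\varepsilon_n$.* Let $a=\log(32n)$ and $b=L+b_0$, where $b_0$ is a large constant. Suppose $\varepsilon\sigma>T(a,b)$, and choose $u,v$ with $\varepsilon\sigma>ub+va+\Psi$.

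The invariant set $A=\{i>a\}$ has measure at most $1/(32n)$. By (11), $x\notin A$ and $\langle x,c\rangle>\varepsilon\sigma$ together imply $j>b$. Markov's inequality gives
$$\gamma\big(x\notin A,\ \langle x,c\rangle>\varepsilon\sigma\big)\le e^{-b}$$
on average over $c$, and hence for every $c$ by transitivity.

At the parameters of Theorem 5, $w_c\le\ell_c\,\mathbb I(\langle x,c\rangle>\varepsilon\sigma)$. Splitting at $\langle x,c\rangle=3\tau$ and using (5),
$$\int_{A^c}w_c\,d\gamma\le e^{3\tau/\sigma-b}+\bar\Phi(3\tau-1/\sigma)\le\delta/17.$$
So $n^\star(\varepsilon,\delta)>n$. By (10), $\sigma\varepsilon_n\le T(\log n,L)+O(1)$.

*Step 3: a tilted law.* Now let $a=\log n-9\sqrt L$, $b=L-7L^{3/4}$ and $u_0=L^{-3/4}$. Minimize the objective in (9) over $u\ge u_0$ and $v\ge0$. It is smooth and coercive there, so a minimizer exists. Comparing with $(u,v)=(1/\sqrt{2b},0)$ shows that the minimum is at most $\tau$. Since $\Psi\ge r/2$, the minimizer has $r\le2\tau$.

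Let $Q$ have density $e^j$ relative to $\gamma\otimes P$. Its $x$-marginal has density $e^i$. Differentiating under the integral gives
$$\partial_v\Psi=-\mathbb E_Q\,i,\qquad\partial_u\Psi=-\mathbb E_Q\,j.$$
By optimality, $\mathbb E_Qi\le a$, with equality unless $v=0$. Likewise $\mathbb E_Qj\le b$, with equality unless $u=u_0$. Also $\mathbb E_Qj\ge0$, since it is a relative entropy. So (11) gives
$$\mathbb E_Q\langle x,c\rangle\ge ub+va+\Psi-u_0b\ge T(a,b)-L^{1/4}.$$

Given $c$, the density of $x$ under $Q$ is proportional to $\varphi(x)\exp\big(\langle x,c\rangle/u-(1/u-r)U(x)\big)$. Since $1/u\ge r$, (F3) applies. The functions $\langle x,c\rangle$, $i$ and $j$ are Lipschitz in $x$ with constants $1$, $r$ and $2/u$. By transitivity, their conditional means do not depend on $c$.

Put $t_1=T(a,b)-L^{1/4}-3$. Chebyshev's inequality shows that
$$S=\big\{(x,c):\ \langle x,c\rangle\ge t_1,\ \ i\le a+3r,\ \ j\le b+6L^{3/4}\big\}$$
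has $Q(S)\ge2/3$.

*Step 4: lower bound on $\varepsilon_n$.* Let $\eta=e^{-a-3r}/3$. If $\gamma(A)\le\eta$, the bound on $i$ gives $Q(S\cap\{x\in A\})\le1/3$. The bound on $j$ then gives
$$(\gamma\otimes P)\big(S\cap\{x\notin A\}\big)\ge\tfrac13e^{-b-6L^{3/4}}=\tfrac13\,\delta\,e^{L^{3/4}}.$$

Take $s=\sqrt{\sigma^2+1}$, $\zeta=1/s$ and $\varepsilon=(t_1-3)/s$. We show that $\varepsilon_n\ge\varepsilon$, which is trivial if $\varepsilon\le0$. Otherwise, the threshold in (4) at $\varepsilon'=\varepsilon+\zeta$ is at most $t_1-1$, so $w_c(x)\ge1/s$ on $S$. Hence, for small $\delta$,
$$\Delta_\eta(\varepsilon+\zeta,s;P)\ge\frac{\delta\,e^{L^{3/4}}}{3s}\ge2\delta.$$
Theorem 4 refutes $(\varepsilon,\delta)$ in $O(Le^{a+3r})$ runs. This is at most $n$ for small $\delta$, because $3r\le8.5\sqrt L$.

By (10), $s\varepsilon\ge T(\log n,L)-O(L^{1/4})$. Combining this with Step 2 and (5) completes the proof. ∎
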